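\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\numberwithin{equation}{section}

\begin{document}
\title{The quantum query complexity of simulating oscillators\\ from their stiffness matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum computer that can query the individual springs of an oscillator network simulates it at a cost nearly linear in the evolution time $T$. We ask what happens when it can query only the assembled stiffness matrix $V$, which is promised to be sparse and to satisfy $I/\kappa\preceq V\preceq I$. We show that the worst-case query complexity of estimating the kinetic energy to additive error $\epsilon$ is $T\min(T,\sqrt\kappa)/\epsilon$, up to logarithmic factors. Here the system is unforced and starts with zero displacement and a velocity of unit norm, the sparsity is a constant of at least five, $\epsilon$ is below an absolute constant, and $T$ and $\kappa$ are above one. The upper bound allows any sparse damping of bounded norm.

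The lower bound already holds for an undamped square grid of identical, known springs in which only the diagonal of $V$ is unknown. At small constant precision and with $\kappa\ge T^2$, there is such a grid with $\Theta(T^2/\log^{3/2}T)$ masses on which every quantum algorithm makes a number of queries proportional to the number of masses. On a line, in contrast, $O(T)$ queries suffice at constant precision. The lower bound contradicts a previously stated algorithm with nearly linear dependence on $T$ and no dependence on $\kappa$. It also extends to estimating $u^TV^{-1}u$ for the uniform vector $u$, which gives planar linear systems with no polynomial quantum speedup. The hard instances come from a variant of the random Schr\"odinger operator of the vertex-reinforced jump process.
\end{abstract}

\section{Introduction}
Linear differential equations are among the most studied targets for quantum computers. Algorithms for them have been built from linear system solvers \cite{HHL,Berry,BCOW,KroviODE} and, when the dynamics conserves energy, from Hamiltonian simulation. The second approach was applied to the wave equation by Costa, Jordan and Ostrander \cite{CJO} and to general networks of masses and springs by Babbush et al.\ \cite{BBKSW}, who showed that estimating kinetic energies in such networks is $\mathsf{BQP}$-complete. Krovi \cite{Krovi} added damping and forcing, and so considered equations of the form
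\begin{equation}\label{eq:motion}
M\ddot q+R\dot q+Vq+f=0 .
\end{equation}
More recent work treats non-Markovian dissipation \cite{Schade}, electrical circuits \cite{Dutt} and elastic media \cite{Jennings}.

The fastest algorithms for oscillators use more than the positivity of $V$. A list of springs writes the potential energy as a sum of squares, which gives a sparse factorization $V=BB^T$, and it is $B$ that the algorithm simulates. Many stable systems do not come with such a list. The Hessian at a minimum of a nonconvex energy, or the stiffness matrix of a structure under compression, is positive as a whole although some of its terms are negative.

For a general sparse $V$ with $M=I$ and $I/\kappa\preceq V\preceq I$, the known bounds involve either the condition number or a higher power of the time. Without damping, Theorem 4 of \cite{BBKSW} prepares the final state with $\tilde O(\min(T\sqrt\kappa/\epsilon,\,T^2/\epsilon^2))$ queries. With damping, \cite{Krovi} compares three choices of coordinates. The first leads to a cost proportional to $T\sqrt\kappa$. The second is stated to remove $\kappa$, giving $\tilde O(T/\epsilon^2)$ queries for the kinetic energy. The third removes both overheads but needs the springs. This comparison suggests a question. Is the list of springs only a convenience, or does assembling it into a matrix lose something that a quantum computer cannot cheaply recover?

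In this work, we show that the loss is real and determine its size. Let $\Lambda=\min(T,\sqrt\kappa)$. For constant sparsity, we estimate the kinetic energy with $\tilde O(T\Lambda/\epsilon)$ queries, with damping and forcing allowed (Theorem~\ref{thm:upper}; the error is normalized as in Problem~\ref{prb:kinetic}). Our main result, Theorem~\ref{thm:lower}, is a matching lower bound for $\epsilon\le10^{-7}$ and $\Lambda\ge6$. Take any known, connected network of $N$ masses with suitably normalized springs and largest effective resistance $r$, and let only the diagonal of $V$ be unknown. Once $T\Lambda/\epsilon$ exceeds a constant times $Nr\sqrt{\log N}$, a quantum algorithm needs $N/200$ queries in the worst case. On the square grid $r=O(\log N)$, so the two bounds agree up to logarithms in all three parameters.

At small constant precision and with $\kappa\ge T^2$, this gives a dichotomy for grids. The worst-case complexity is $\tilde\Theta(T)$ in one dimension and $\tilde\Theta(T^2)$ in every higher dimension (Corollary~\ref{cor:grid}). It follows that the dependence on time and condition number in Theorem 4 of \cite{BBKSW} is optimal up to logarithms, and that the bound $\tilde O(T/\epsilon^2)$ in Theorem 5 of \cite{Krovi} cannot hold as stated. The hard instances are ordinary physical systems. After a rescaling of each coordinate, they are nearly uniform sheets of masses and positive springs, which the algorithm of \cite{BBKSW} would simulate with $O(T)$ queries if it were given that description (Remark~\ref{rem:hidden}).

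The closest earlier lower bounds concern other tasks for which a factorization gives a square-root saving through spectral gap amplification \cite{SB}. Orsucci and Dunjko \cite{OD} showed that positive definite linear systems need $\Omega(\kappa)$ queries in general; see also \cite{PD} for bounds that include the sparsity. Zlokapa and Somma \cite{ZS} showed that restricting Schr\"odinger evolution to low energies gives no saving for general sparse Hamiltonians, by a reduction from instances of unstructured search. These works already show that positivity can be weaker than a factorization. We are not aware of an earlier superlinear lower bound for oscillators, or of a bound of the present strength on a planar grid. Hiding one defect does not suffice there: a planar wave reaches $O(T^2)$ sites by time $T$, and searching them costs only $O(T)$ queries.

We instead construct a distribution on stable matrices under which the answer is typically sensitive to most of the diagonal entries, as parity is sensitive to all of its bits. The distribution is a variant of one introduced by Sabot, Tarr\`es and Zeng \cite{STZ,SZ} for the vertex-reinforced jump process. Under their distribution, $1/(V^{-1})_{jj}$ is a Gamma variable independent of all diagonal entries other than the $j$th. We use a discrete version with a large power of the determinant, which concentrates the diagonal of the inverse. A deterministic inequality then shows that the lowest normal mode is nearly uniform. Other powers of the determinant have been studied in \cite{Crawford}, and much more delicate flatness estimates for the original model are proved in \cite{DSZ}; our argument does not rely on them. The same distribution gives a lower bound for linear systems on the square grid (Theorem~\ref{thm:static}).

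Section~\ref{sec:prelim} gives background on oscillator networks, and Section~\ref{sec:comp} defines the oracles and the problems. The algorithms are in Section~\ref{sec:alg}. Section~\ref{sec:hard} proves the lower bound and Section~\ref{sec:app} applies it to grids and to linear systems. We close with open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadratic Hamiltonians with dissipation}
When $M$ is diagonal, the substitution $q\mapsto M^{-1/2}q$ removes it from \eqref{eq:motion} and preserves sparsity. We therefore take $M=I$, so the kinetic energy is $K(t)=\frac12\|\dot q(t)\|^2$. With $v=\dot q$, the equation of motion is
\begin{equation}
\frac{d}{dt}\begin{pmatrix}q\\v\end{pmatrix}=A\begin{pmatrix}q\\v\end{pmatrix}-\begin{pmatrix}0\\f\end{pmatrix},
\qquad A=\begin{pmatrix}0&I\\-V&-R\end{pmatrix}.
\end{equation}
All matrices here are real, $V$ is symmetric and positive semidefinite, and $R+R^T\succeq0$. In particular $R$ may contain gyroscopic terms. When $f=0$,
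\begin{equation}\label{eq:energy}
\frac{d}{dt}\big(\|v\|^2+q^TVq\big)=-2v^TRv\le0 .
\end{equation}

Write the four blocks of $e^{At}$ as $S_{qq}(t),S_{qv}(t),S_{vq}(t),S_{vv}(t)$, where the first index is the output. Since $\dot S_{qv}=S_{vv}$ and $S_{qv}(0)=0$, a constant force $f$ gives
\begin{equation}\label{eq:velocity}
\dot q(T)=S_{vq}(T)\,q(0)+S_{vv}(T)\,\dot q(0)-S_{qv}(T)f .
\end{equation}

\subsection{Networks and effective resistance}
\begin{definition}
A \emph{network} is a connected graph on $N\ge2$ vertices with spring constants $c_{jk}=c_{kj}>0$ on its edges, such that $\sum_kc_{jk}\le1/8$ for every $j$. Its Laplacian $L$ is the symmetric matrix with
\[
y^TLy=\sum_{\{j,k\}}c_{jk}(y_j-y_k)^2 ,
\]
where the sum is over edges. Its largest effective resistance $r$ is the least number such that
\begin{equation}\label{eq:resistance}
(y_j-y_k)^2\le r\,y^TLy\qquad\text{for all }y,j,k .
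\end{equation}
\end{definition}

The $D$-dimensional \emph{grid} has vertex set $\{1,\dots,n\}^D$ and nearest-neighbor edges. All its spring constants equal the largest power of two not exceeding $1/(16D)$. It has $r=O(n)$ for $D=1$, $r=O(\log n)$ for $D=2$, and $r=O(1)$ for fixed $D\ge3$ (Lemma~\ref{lem:grid} in the appendix).

We write $e_j$ for the standard basis vectors and $u=N^{-1/2}(1,\dots,1)^T$. For $w\in\mathbb R^N$, let
\[
H(w)=L+\diag(w).
\]
The entries of $w$ are on-site springs and may have either sign. By the Perron--Frobenius theorem, the least eigenvalue $\lambda(w)$ of $H(w)$ is simple and has a unit eigenvector $\psi(w)$ with positive entries. If $H(w)\succ0$, then all entries of $H(w)^{-1}$ are positive.

\subsection{Jacobi's identity and sums of squares}
The next identity is classical and is also known as the ground state representation. It is the discrete form of completing the second variation to a square using a solution of the Riccati equation.

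\begin{lemma}\label{lem:jacobi}
Let $H=H(w)$, let $\phi,y\in\mathbb R^N$, and put $x_j=\phi_jy_j$. Then
\begin{equation}\label{eq:jacobi}
x^THx=\sum_{\{j,k\}}c_{jk}\phi_j\phi_k(y_j-y_k)^2+\sum_j\phi_j(H\phi)_j\,y_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
The last sum equals $\sum_jH_{jj}x_j^2-\sum_{\{j,k\}}c_{jk}\phi_j\phi_k(y_j^2+y_k^2)$. Adding the first sum leaves $\sum_jH_{jj}x_j^2-2\sum_{\{j,k\}}c_{jk}x_jx_k$.
\end{proof}

Taking $\phi=\psi(w)$ shows that every positive semidefinite $H(w)$ has a sparse factorization. The difficulty we exhibit lies in finding one, since $\psi(w)$ depends on all of $w$.

\section{Computational preliminaries and problem statements}\label{sec:comp}

\subsection{Block encoding}
A matrix is $s$-sparse if each row and column has at most $s$ nonzero entries. It is accessed through the usual oracles for the positions of these entries and for their binary values. A unitary \emph{block-encodes} $X$ with normalization $\alpha$ and error $\zeta$ if $\alpha$ times its top left block is within $\zeta$ of $X$ in operator norm.

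\begin{lemma}[\cite{GSLW}, Lemmas 48, 52, 53 and Theorem 41]\label{lem:block}
\leavevmode
\begin{enumerate}
\item An $s$-sparse $N\times N$ matrix with entries of modulus at most one can be block-encoded with normalization $s$ and error $\zeta$, using $O(1)$ queries and $\polylog(N,s,1/\zeta)$ gates.
\item Products and linear combinations of block-encoded matrices can be block-encoded with one call to each. Normalizations multiply in a product and add, weighted by the moduli of the coefficients, in a linear combination.
\item If $X$ is block-encoded exactly with normalization $\alpha$ and $\|X^{-1}\|\le\beta$, then $X^{-1}$ can be block-encoded with normalization $O(\beta)$ and error $\beta\zeta$, using $O(\alpha\beta\log(2\alpha\beta/\zeta))$ calls.
\end{enumerate}
\end{lemma}

We also use amplitude estimation \cite{BHMT}. It estimates the acceptance probability of a circuit to additive error $\epsilon$, with probability at least $2/3$, from $O(1/\epsilon)$ uses of the circuit and its inverse.

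\subsection{Problem statements}
Throughout, $T\ge1$, $\kappa\in[1,\infty]$, $0<\epsilon<1/2$ and
\[
\Lambda=\min(T,\sqrt\kappa).
\]
The value $\kappa=\infty$ means that $V$ is only promised to be positive semidefinite. Algorithms must succeed with probability at least $2/3$ on every input.

\begin{problem}\label{prb:kinetic}
We are given oracles for $s$-sparse $N\times N$ matrices $V$ and $R$ with
\[
I/\kappa\preceq V\preceq I,\qquad \|R\|\le1,\qquad R+R^T\succeq0 .
\]
We are also given the norms of $q(0)$, $\dot q(0)$ and $f$, and circuits preparing the nonzero ones as normalized states. Estimate $K(T)$ for $\ddot q+R\dot q+Vq+f=0$ to additive error $\epsilon\mathcal N^2$, where
\[
\mathcal N=\|q(0)\|+\|\dot q(0)\|+\Lambda\|f\| .
\]
\end{problem}

When $q(0)=f=0$, the quantity $\mathcal N^2$ is twice the initial energy. In general it can be larger. The second problem asks for the static response to a uniform load.

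\begin{problem}\label{prb:static}
Given $\kappa<\infty$ and oracles for a sparse matrix with $I/\kappa\preceq V\preceq I$, estimate $u^TV^{-1}u$ to additive error $\epsilon\kappa$.
\end{problem}

Since $u^TV^{-1}u\le\kappa$, a lower bound for Problem~\ref{prb:static} also holds for relative error $\epsilon$.

\subsection{Norm of the exponential}
The norm of $e^{At}$ can be of order $\Lambda$, because a small velocity sustained for a long time produces a large displacement. Rescaling the output removes this growth. Let
\[
\Sigma=\begin{pmatrix}I/\Lambda&0\\0&I\end{pmatrix}.
\]

\begin{lemma}\label{lem:norm}
Under the promises of Problem~\ref{prb:kinetic}, $\|\Sigma e^{At}\|\le\sqrt5$ for $0\le t\le T$.
\end{lemma}
\begin{proof}
Evolve a unit vector $(q(0),v(0))$ with $f=0$. By \eqref{eq:energy} and $V\preceq I$, we have $\|v\|^2+q^TVq\le1$ at all times. Hence $\|v(t)\|\le1$ and $\|q(t)\|\le\sqrt\kappa$. Integrating the velocity also gives $\|q(t)\|\le1+t\le2T$. Therefore $\|q(t)\|\le2\Lambda$.
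\end{proof}

\section{Quantum algorithms for kinetic energy estimation}\label{sec:alg}
We use a history-state linear system padded with idle steps, as in \cite{Berry,BCOW}, and precondition it by rescaling a subspace, in the spirit of \cite{LS}. For $\kappa\le T^2$, a bound of the same order is stated in Theorem 3 of \cite{Krovi}, with a different normalization of the error. The proof below also covers singular $V$.

\begin{theorem}\label{thm:upper}
Problem~\ref{prb:kinetic} can be solved with
\begin{equation}
O\Big(\frac{sT\Lambda}{\epsilon}\log^2\frac{sT}{\epsilon}\Big)
\end{equation}
queries to $V$ and $R$, and $O(1/\epsilon)$ uses of the state preparation circuits. The number of additional gates exceeds this query bound by a factor of at most $\polylog(N,s,T,1/\epsilon)$.
\end{theorem}
\begin{proof}
We first block-encode $\Sigma e^{AT}$ with constant normalization and error $O(\zeta)$, where $\zeta$ is a small constant multiple of $\epsilon$.

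\paragraph{The linear system.}
Let $m=\lceil3sT\rceil$ and $h=T/m$. Put $U_i=e^{Ah}$ for $m-1\le i\le2m-2$ and $U_i=I$ otherwise. On a clock register with $3m$ states, define
\[
\mathcal L=I-\sum_{i=0}^{3m-2}\ket{i+1}\bra{i}\otimes U_i,\qquad
\mathcal M=\mathcal L\,(I\otimes\Sigma^{-1}).
\]
The $(j,i)$ block of $\mathcal M^{-1}$ is zero for $j<i$ and is $\Sigma U_{j-1}\cdots U_i$ otherwise. Each nonzero block thus has the form $\Sigma e^{At}$ with $0\le t\le T$. By Lemma~\ref{lem:norm}, $\|\mathcal M^{-1}\|\le3\sqrt5\,m\le7m$.

Let $\ket{\rm in}$ and $\ket{\rm out}$ be the uniform superpositions over the first $m$ and the last $m$ clock states. All blocks between these two ranges have $t=T$, so
\begin{equation}\label{eq:inout}
(\bra{\rm out}\otimes I)\,\mathcal M^{-1}(\ket{\rm in}\otimes I)=m\,\Sigma e^{AT}.
\end{equation}

\paragraph{Inversion.}
By Lemma~\ref{lem:block}, $A$ has a block encoding with normalization $3s$. Since $3sh\le1$, a truncated Taylor series block-encodes $e^{Ah}$ with normalization $3$ and error $\zeta/(100m\Lambda)$, using $O(\log(m/\zeta))$ queries. This gives an exact block encoding, with normalization $4\Lambda$, of a matrix $\tilde{\mathcal M}$ within $\zeta/(100m)$ of $\mathcal M$. Then
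\[
\|\tilde{\mathcal M}^{-1}\|\le14m,\qquad
\|\tilde{\mathcal M}^{-1}-\mathcal M^{-1}\|\le14m\cdot7m\cdot\frac{\zeta}{100m}\le m\zeta .
\]
Part 3 of Lemma~\ref{lem:block} now block-encodes $\mathcal M^{-1}$ with normalization $O(m)$ and error $O(m\zeta)$, using $O(m\Lambda\log^2(m/\zeta))$ queries. By \eqref{eq:inout}, this yields the required block encoding of $\Sigma e^{AT}$.

\paragraph{Estimation of kinetic energy.}
The matrices $S_{vq}(T)$, $S_{vv}(T)$ and $S_{qv}(T)/\Lambda$ are blocks of $\Sigma e^{AT}$. Apply them to the three prepared states, and combine the results with coefficients $\|q(0)\|$, $\|\dot q(0)\|$ and $-\Lambda\|f\|$. By \eqref{eq:velocity}, we obtain a circuit whose accepting component is within $O(\zeta)$ of $\dot q(T)/(\alpha\mathcal N)$, for a known constant $\alpha$. Its acceptance probability is $2K(T)/(\alpha\mathcal N)^2+O(\zeta)$. Amplitude estimation finishes the proof with $O(1/\epsilon)$ uses of this circuit. Each query above is accompanied by polylogarithmically many gates.
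\end{proof}

\subsection{Oscillators on a line}
In one dimension the factor $\Lambda$ can be avoided, because an algorithm can afford to read everything within a light cone. Locality is used in a similar way for classical simulation in \cite{SF}.

\begin{theorem}\label{thm:line}
If $V$ and $R$ are tridiagonal, then Problem~\ref{prb:kinetic} can be solved with $O\big((T+\log(1/\epsilon))/\epsilon\big)$ queries to $V$ and $R$.
\end{theorem}
\begin{proof}
Since $\|A\|\le2$, the Taylor polynomial $P$ of $e^{AT}$ of degree $\ell=O(T+\log(1/\zeta))$ has error at most $\zeta$. Cut the line into intervals of $\ell$ sites. Then $\Sigma P$ is block tridiagonal. Each block has norm at most $3$ by Lemma~\ref{lem:norm}, and is determined by the $O(\ell)$ entries of $V$ and $R$ within distance $\ell$ of its input interval.

Each of the three block diagonals can be block-encoded with normalization $3$ as follows. Controlled on the input interval, read the relevant entries into a work register. Apply a unitary dilation of one third of the block that they determine. Then erase the work register and shift the interval index as required. This takes $O(\ell)$ queries. Adding the three diagonals block-encodes $\Sigma e^{AT}$ with normalization $9$ and error $\zeta$, and the last step of the previous proof applies.
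\end{proof}

\section{Hardness of kinetic energy estimation}\label{sec:hard}
Fix a network with Laplacian $L$ and largest effective resistance $r$. The algorithm knows the network, and only the diagonal of $V$ varies among the inputs. We set $\eta=10^{-3}$ and make no attempt to optimize constants.

\subsection{Flatness of the Green function}
The first step shows that a large and nearly constant diagonal forces the whole inverse matrix to be nearly constant.

\begin{lemma}\label{lem:green}
Suppose $H(w)\succ0$ and let $G=H(w)^{-1}$. Then for all $j,k$,
\[
\min_iG_{ii}-r\ \le\ G_{jk}\ \le\ \max_iG_{ii}.
\]
\end{lemma}
\begin{proof}
The upper bound holds because $G\succ0$. For the lower bound we may assume $\min_iG_{ii}>r$, since $G$ has positive entries.

Fix a vertex $o$ and put $\phi=Ge_o$. Let $p$ be a vertex where $\phi$ is smallest, and write $\mu=\phi_p=G_{op}$. Apply Lemma~\ref{lem:jacobi} to $x=Ge_p$, with $y_j=x_j/\phi_j$. We have
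\[
H\phi=e_o,\qquad x^THx=G_{pp},\qquad y_o=\mu/G_{oo},\qquad y_p=G_{pp}/\mu .
\]
The last sum in \eqref{eq:jacobi} is therefore $\mu^2/G_{oo}$. Put $z=G_{pp}-\mu^2/G_{oo}=\mu(y_p-y_o)$. By \eqref{eq:jacobi} and \eqref{eq:resistance},
\[
z=\sum_{\{j,k\}}c_{jk}\phi_j\phi_k(y_j-y_k)^2\ \ge\ \mu^2\,y^TLy\ \ge\ z^2/r .
\]
Hence $z\le r$, and so
\[
\mu^2\ge G_{oo}(G_{pp}-r)\ge\big(\min_iG_{ii}-r\big)^2 .
\]
Since $\mu$ is the least entry of an arbitrary column of $G$, the lemma follows.
\end{proof}

\subsection{The hard distribution}
Let $\delta>0$. A \emph{link in direction $j$} is a pair $(w,w+\delta e_j)$ of points of $\delta\mathbb Z^N$. Given a probability distribution $\nu$ on $\delta\mathbb Z^N$, the \emph{weight} of this link is $\min(\nu(w),\nu(w+\delta e_j))$. The total weight of all links is at most $N$. We construct a distribution that achieves a constant fraction of this maximum while keeping the lowest mode flat.

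\begin{proposition}\label{prop:family}
Suppose
\begin{equation}\label{eq:delta}
0<\delta\le\frac{\eta^2}{36\,r\sqrt{\ln2N}} .
\end{equation}
Then there are a number $\lambda_*$ and a probability distribution $\nu$ with finite support $\mathcal F\subset\delta\mathbb Z^N$ such that the links have total weight at least $0.4N$, and every $w\in\mathcal F$ satisfies
\begin{enumerate}
\item $\lambda_*\le\lambda(w)\le\lambda_*+20\delta/N$,
\item $|\sqrt N\psi_j(w)-1|\le5\eta$ for all $j$, and hence $\|\psi(w)-u\|\le5\eta$,
\item $\|H(w)-\lambda(w)I\|\le1/3$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let
\[
a=144\,\eta^{-2}\ln2N,\qquad g=\frac1{3\sqrt a\,\delta}.
\]
Condition \eqref{eq:delta} says exactly that $r\le\eta g$. Define a distribution on $\delta\mathbb Z^N$ by
\begin{equation}\label{eq:rho}
\rho(w)\ \propto\ \mathbf 1[H(w)\succ0]\ \big(\det H(w)\big)^{a}\exp\Big(-ag\sum_jw_j\Big).
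\end{equation}
The right side is summable, because on its support $w_j>-L_{jj}$ and $\det H(w)\le\prod_j(L_{jj}+w_j)$. The continuous analogue of \eqref{eq:rho} with exponent $-1/2$ on the determinant is, up to scaling, the distribution of \cite{STZ}.

\paragraph{One coordinate at a time.}
Write $G=H(w)^{-1}$ and condition on all coordinates except $w_j$. The matrix $H'$ obtained by deleting row and column $j$ is then fixed and positive definite. Its Schur complement $\gamma$ equals $w_j$ plus a constant. The matrix $H(w)$ is positive definite exactly when $\gamma>0$, and in that case $\gamma=1/G_{jj}$ and $\det H(w)=\gamma\det H'$.

It follows that $\xi_j=g/G_{jj}$ ranges over the positive terms of an arithmetic progression with difference $g\delta=1/(3\sqrt a)$, with conditional probabilities proportional to $\xi_j^ae^{-a\xi_j}$. Lemma~\ref{lem:gamma} in the appendix applies to this law, whatever the offset of the progression. Averaging its two conclusions over the other coordinates gives, for each $j$,
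\begin{equation}\label{eq:two}
\sum_w\min\big(\rho(w),\rho(w+\delta e_j)\big)\ge\frac12,\qquad
\Pr_\rho\big[\,|\xi_j-1|>\eta\,\big]\le2(2N)^{-36}.
\end{equation}

Let $\mathcal S$ be the set of $w$ in the support of $\rho$ with $|\xi_j-1|\le\eta$ for all $j$. A union bound gives $\rho(\mathcal S)\ge0.99$. Links with an endpoint outside $\mathcal S$ have total $\rho$-weight at most $2N/100$. The links inside $\mathcal S$ therefore have $\rho$-weight at least $0.48N$.

\paragraph{The lowest mode.}
For $w\in\mathcal S$ we have $g/(1+\eta)\le G_{jj}\le g/(1-\eta)$ for all $j$. Lemma~\ref{lem:green} and $r\le\eta g$ give
\[
(1-2\eta)g\le G_{jk}\le(1+2\eta)g\qquad\text{for all }j,k .
\]
Since $\psi=\lambda G\psi$ and $\psi$ is positive, any two entries of $\psi$ have ratio at most $(1+2\eta)/(1-2\eta)\le1+5\eta$. As $\min_j\psi_j\le N^{-1/2}\le\max_j\psi_j$, this proves property 2.

The eigenvalue equation also gives
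\[
0\le H_{jj}-\lambda=\sum_kc_{jk}\frac{\psi_k}{\psi_j}\le\frac{1+5\eta}{8}.
\]
So every absolute row sum of $H-\lambda I$ is at most $(2+5\eta)/8$, which proves property 3. Finally $0<\lambda\le1/G_{jj}\le(1+\eta)/g$, so $\mathcal S$ is bounded and hence finite.

\paragraph{Fixing the lowest eigenvalue.}
For a link inside $\mathcal S$, the variational principle gives
\[
0\le\lambda(w+\delta e_j)-\lambda(w)\le\delta\,\psi_j(w)^2\le2\delta/N .
\]
Partition the real line into intervals of length $20\delta/N$ with a uniformly random offset. The eigenvalues at the two ends of a given link fall into different intervals with probability at most $1/10$. So for some offset, the links that are not separated have $\rho$-weight at least $0.9\cdot0.48N>0.4N$.

This partition divides $\mathcal S$ into classes according to $\lambda(w)$, and their probabilities sum to at most one. Hence some nonempty class $\mathcal F$ contains links of total $\rho$-weight at least $0.4N\rho(\mathcal F)$. Let $\nu$ be $\rho$ conditioned on $\mathcal F$, and let $\lambda_*$ be the left end of the corresponding interval.
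\end{proof}

\subsection{From sensitivity to queries}
The next lemma is a weighted form of Ambainis's adversary argument \cite{Ambainis}, close to Shi's average sensitivity bound \cite{Shi}. We include the proof because the outputs are real and the distribution is not a product.

\begin{lemma}\label{lem:adversary}
Let $\mathcal F$ and $\nu$ be as in Proposition~\ref{prop:family}, let $\sigma\in\mathbb R$, and let $\Phi:\mathcal F\to\mathbb R$. Suppose each $w\in\mathcal F$ has a set $X(w)$ of at most $N/10$ vertices such that
\[
|\Phi(w)-\Phi(w')|>2\epsilon
\]
for every link $(w,w')$ inside $\mathcal F$ whose direction is outside $X(w)\cup X(w')$. Then estimating $\Phi(w)$ to additive error $\epsilon$ requires at least $N/200$ queries to $H(w)+\sigma I$.
\end{lemma}
\begin{proof}
Discard the links whose direction lies in $X(w)\cup X(w')$. They have total weight at most $2\sum_w\nu(w)|X(w)|\le N/5$. The remaining links have total weight $\Pi\ge N/5$.

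Defer all measurements, and let $\chi_w$ be the state of the algorithm on input $w$ at a given stage. Consider the sum of $|\langle\chi_w,\chi_{w'}\rangle|$ over the remaining links, each term multiplied by its weight. Initially this sum is $\Pi$.

At the end, the event that the output lies within $\epsilon$ of $\Phi(w)$ has probability at least $2/3$ on input $w$ and at most $1/3$ on input $w'$. Each overlap is then at most $2\sqrt2/3$. The sum has thus decreased by at least $(1-2\sqrt2/3)N/5>N/100$.

Let $P_j$ project onto queries for the entry $(j,j)$. The oracles at the two ends of a link in direction $j$ differ only on the range of $P_j$, which both preserve. One query therefore changes their overlap by at most
\[
2\|P_j\chi_w\|\,\|P_j\chi_{w'}\|\le\|P_j\chi_w\|^2+\|P_j\chi_{w'}\|^2 .
\]
Each $w$ lies on at most two links in each direction, and these have weight at most $\nu(w)$. So one query changes the sum by at most $2\sum_w\nu(w)\sum_j\|P_j\chi_w\|^2\le2$.
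\end{proof}

\subsection{Main result}
Let $C=4\cdot10^9$.

\begin{theorem}\label{thm:lower}
Consider any network with $N$ vertices, Laplacian $L$ and largest effective resistance $r$. Suppose $\epsilon\le10^{-7}$, $\Lambda\ge6$ and
\begin{equation}\label{eq:condition}
\frac{T\Lambda}{\epsilon}\ \ge\ C\,N r\sqrt{\ln2N}.
\end{equation}
Then every quantum algorithm for Problem~\ref{prb:kinetic} makes at least $N/200$ queries in the worst case. This holds even if $V-L$ is promised to be diagonal, $R=0$, $f=q(0)=0$ and $\dot q(0)=u$.
\end{theorem}
\begin{proof}
For these initial conditions $\mathcal N=1$. With $\tau=2T$, the kinetic energy is
\begin{equation}\label{eq:K}
K(T)=\frac12\big\|\cos(T\sqrt V)u\big\|^2=\frac14+\frac14\,u^T\cos(\tau\sqrt V)\,u .
\end{equation}

\paragraph{The instances.}
Let $\omega$ be the least number with $\omega\ge1/\Lambda$ and $|\sin\tau\omega|=1$. Then
\[
\omega\le\frac1\Lambda+\frac{\pi}{2T}\le\frac3\Lambda\le\frac12,\qquad \tau\omega\ge2 .
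\]
Choose a power of two $\delta$ with
\begin{equation}\label{eq:deltachoice}
32N\epsilon\omega/\tau<\delta\le64N\epsilon\omega/\tau .
\end{equation}
Since $\delta\le96N\epsilon/(T\Lambda)$, condition \eqref{eq:condition} implies \eqref{eq:delta}. Take $\mathcal F$, $\nu$ and $\lambda_*$ from Proposition~\ref{prop:family}. The bound on $\epsilon$ gives $20\delta/N\le\eta\omega/\tau$.

Choose a dyadic rational $\sigma$ with $\omega^2\le\lambda_*+\sigma\le\omega^2+\eta\omega/\tau$, and set
\[
V_w=H(w)+\sigma I\qquad(w\in\mathcal F).
\]
The least eigenvalue $\Omega_w^2$ of $V_w$ lies between $\omega^2$ and $\omega^2+2\eta\omega/\tau$, so
\begin{equation}\label{eq:Omega}
\omega\le\Omega_w\le\omega+\eta/\tau .
\end{equation}
Thus $V_w\succeq\omega^2I\succeq I/\kappa$ and $\|V_w\|\le1/3+(1/2+\eta)^2<1$. Every $V_w$ satisfies the promise.

\paragraph{Most masses follow the lowest mode.}
For $0\le t\le\tau$, define the vectors
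\begin{align*}
\alpha_w(t)&=\sqrt N\,\big[\cos(t\sqrt{V_w})-\cos t\omega\big]u,\\
\beta_w(t)&=\sqrt N\,\big[\omega V_w^{-1/2}\sin(t\sqrt{V_w})-\sin t\omega\big]u .
\end{align*}
Both matrices in brackets have norm at most $2$, and $\psi(w)$ is an eigenvector of each. By \eqref{eq:Omega}, the first has eigenvalue of modulus at most $\eta$ on $\psi(w)$. The second has eigenvalue of modulus at most $\eta+(1-\omega/\Omega_w)\le2\eta$. Since $\|u-\psi(w)\|\le5\eta$, we get
\[
\|\alpha_w(t)\|\le11\eta\sqrt N,\qquad\|\beta_w(t)\|\le12\eta\sqrt N .
\]
Let $X(w)$ be the set of $j$ for which
\[
\frac1\tau\int_0^\tau\big(\alpha_{w,j}(t)^2+\beta_{w,j}(t)^2\big)\,dt>\frac1{16^2}.
\]
The left sides sum over $j$ to at most $265\eta^2N$. Hence $|X(w)|\le256\cdot265\,\eta^2N<N/10$.

\paragraph{The effect of one entry.}
Let $w'=w+\delta e_j$, with $w,w'\in\mathcal F$ and $j\notin X(w)\cup X(w')$. The vector $y(t)=[\cos(t\sqrt{V_{w'}})-\cos(t\sqrt{V_w})]u$ has $y(0)=\dot y(0)=0$ and satisfies
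\[
\ddot y+V_{w'}y=-\delta\,\big(\cos(t\sqrt{V_w})u\big)_j\,e_j .
\]
Duhamel's formula and the symmetry of $V_{w'}$ give
\begin{align*}
u^Ty(\tau)
&=-\delta\int_0^\tau\Big(V_{w'}^{-1/2}\sin\big((\tau-t)\sqrt{V_{w'}}\big)u\Big)_j\Big(\cos(t\sqrt{V_w})u\Big)_j\,dt\\
&=-\frac{\delta\tau}{N\omega}\cdot\frac1\tau\int_0^\tau\big[\sin((\tau-t)\omega)+\beta_{w',j}(\tau-t)\big]\big[\cos t\omega+\alpha_{w,j}(t)\big]\,dt .
\end{align*}
The average of $\sin((\tau-t)\omega)\cos t\omega$ over $[0,\tau]$ is $\frac12\sin\tau\omega=\pm\frac12$. By the Cauchy--Schwarz inequality, the other three terms contribute at most $2/16+1/16^2<1/4$ to the average. So $|u^Ty(\tau)|\ge\delta\tau/(4N\omega)$.

By \eqref{eq:K} and \eqref{eq:deltachoice}, the kinetic energies for $w$ and $w'$ differ by at least
\[
\frac{\delta\tau}{16N\omega}>2\epsilon .
\]
Lemma~\ref{lem:adversary} completes the proof.
\end{proof}

\begin{remark}\label{rem:hidden}
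Each $V_w$ describes a network of positive springs in disguise. Put $\phi=\sqrt N\psi(w)$ and $q_j=\phi_jy_j$. By Lemma~\ref{lem:jacobi}, in the coordinates $y$ the system has masses $\phi_j^2$, springs $c_{jk}\phi_j\phi_k$, and wall springs $\Omega_w^2\phi_j^2$. The masses are within $2\%$ of one, and the springs are within $2\%$ of $c_{jk}$. For bounded degree, the algorithm of \cite{BBKSW} estimates the same kinetic energy with $O((T+\log(1/\epsilon))/\epsilon)$ queries to these quantities. The extra cost comes entirely from being given the mass-weighted stiffness matrix in their place.
\end{remark}

\begin{remark}\label{rem:damping}
The bound survives weak damping, by the perturbation argument of \cite[Theorem 8]{Krovi}. In the coordinates $(\sqrt Vq,\dot q)$, the damped and undamped propagators are both contractions, so they differ by at most $\|R\|T$. On our instances the kinetic energies then differ by at most $\|R\|T$. Hence $N/200$ queries are needed for error $\epsilon/2$ with any fixed damping matrix satisfying $\|R\|T\le\epsilon/2$.
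\end{remark}

\section{Applications}\label{sec:app}

\subsection{Oscillators on grids}
\begin{corollary}\label{cor:grid}
Fix $D$. Consider Problem~\ref{prb:kinetic} with $V$ and $R$ supported on the diagonal and the edges of a $D$-dimensional grid, in the worst case over the size of the grid. Suppose $\epsilon\le10^{-7}$ and $\Lambda\ge6$, and let $Q=T\Lambda/\epsilon$ be sufficiently large in terms of $D$.
\begin{enumerate}
\item For $D\ge2$, the query complexity is $O(Q\log^2Q)$. It is $\Omega(Q/\log^{3/2}Q)$ for $D=2$ and $\Omega(Q/\log^{1/2}Q)$ for $D\ge3$.
\item For $D=1$, fixed $\epsilon$ and $\kappa\ge T^2$, it is $O(T)$ and $\Omega(T/\log^{1/4}T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:line}. For the lower bounds, substitute the estimates of Lemma~\ref{lem:grid} for $r$ in \eqref{eq:condition}, and take the largest side length $n$ that they allow.
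\end{proof}

For fixed $\epsilon$ and $\kappa\ge T^2$, the planar instances have $\Theta(T^2/\log^{3/2}T)$ masses, and their entries can be written with $O(\log T)$ bits. A classical algorithm that reads the entire diagonal is within a factor of $200$ of the best quantum algorithm in query complexity.

\begin{remark}
An algorithm that prepares the state of \cite[Problem 4]{BBKSW} to small constant error estimates $K(T)$ to small constant error from $O(1)$ copies. So Corollary~\ref{cor:grid} shows that the dependence on $T$ and $\kappa$ in Theorem 4 of that paper is optimal up to logarithms.

Theorem 5 of \cite{Krovi} would solve our planar instances with $T\polylog T$ queries at constant precision, also with the weak damping of Remark~\ref{rem:damping}. This contradicts the lower bound. The proof there allows error $\epsilon$ in the block encoding of the square root of $V$, but an error in the generator accumulates over the evolution time. Theorem 6 of \cite{Krovi} assumes an oracle for the springs, and our lower bound does not apply to it.
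\end{remark}

\subsection{Positive definite linear systems}
\begin{theorem}\label{thm:static}
Consider any network as in Theorem~\ref{thm:lower}. Suppose $\epsilon\le10^{-7}$, $2\le\kappa<\infty$ and
\[
\kappa/\epsilon\ \ge\ C\,Nr\sqrt{\ln2N}.
\]
Then Problem~\ref{prb:static} requires at least $N/200$ quantum queries, even if $V-L$ is promised to be diagonal.
\end{theorem}
\begin{proof}
Choose a power of two $\delta$ with $4N\epsilon/\kappa<\delta\le8N\epsilon/\kappa$. Then \eqref{eq:delta} holds and $20\delta/N\le\eta/\kappa$. Apply Proposition~\ref{prop:family}, and choose a dyadic $\sigma$ with $1/\kappa\le\lambda_*+\sigma\le(1+\eta)/\kappa$. The least eigenvalue of $V_w=H(w)+\sigma I$ lies in $[1/\kappa,(1+2\eta)/\kappa]$, and $\|V_w\|<1$.

Let $z_w=V_w^{-1}u/\kappa$. The matrix $I-V_w^{-1}/\kappa$ has norm at most one, and its eigenvalue on $\psi(w)$ is at most $2\eta$. Hence $\|z_w-u\|\le7\eta$. The set
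\[
X(w)=\{j:|\sqrt Nz_{w,j}-1|>1/4\}
\]
thus has at most $16\cdot49\,\eta^2N<N/10$ elements.

Put $\Phi(w)=u^TV_w^{-1}u/\kappa$. For a link $(w,w')$ inside $\mathcal F$ in direction $j\notin X(w)\cup X(w')$, the resolvent identity gives
\[
\Phi(w)-\Phi(w')=\delta\kappa\,z_{w,j}\,z_{w',j}\ \ge\ \frac{9\delta\kappa}{16N}\ >\ 2\epsilon .
\]
Now apply Lemma~\ref{lem:adversary}.
\end{proof}

On the square grid with $\epsilon=10^{-7}$, this gives five-point systems with condition number $O(N\log^{3/2}N)$ that need $\Omega(N)$ quantum queries. These matrices are symmetric $M$-matrices. Such systems can be solved classically in time nearly linear in the number of nonzero entries, with polylogarithmic dependence on the condition number and the precision \cite{AJSS}. In the worst case over this class, a quantum computer therefore gains at most a polylogarithmic factor in running time. If the on-site springs are instead nonnegative, $V$ is diagonally dominant and its inverse can be block-encoded with $\tilde O(\sqrt\kappa)$ queries \cite{OD}.

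\section{Conclusions and open questions}\label{sec:concl}
We have determined, up to logarithmic factors and at sufficiently small error, the worst-case cost of estimating the kinetic energy of a stable linear system from its sparse stiffness matrix. Compared with access to the springs, the cost grows by the factor $\min(T,\sqrt\kappa)$. Two spatial dimensions are enough to force this factor, while one is not. The obstruction is the cost of finding the positive vector that turns the potential energy into a sum of squares.

Several questions remain. First, at constant precision and with $\kappa=\infty$, the planar complexity lies between $T^2/\log^{3/2}T$ and $T^2\log^2T$, and we do not know the correct logarithm. Second, our instances start with a velocity spread over the whole grid. Does the same bound hold in the plane when a single mass is struck? Third, we have proved the lower bound only for zero or weak damping, and the best bound for strongly damped systems is open. Finally, it would be useful to find conditions on $V$, weaker than diagonal dominance, under which a factorization can be computed locally and the linear dependence on $T$ is recovered.

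\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:gamma}
Let $N\ge2$, $\eta=10^{-3}$, $a=144\,\eta^{-2}\ln2N$ and $\Delta=1/(3\sqrt a)$. Let $p$ be the probability distribution proportional to $\xi^ae^{-a\xi}$ on the positive terms of a two-sided arithmetic progression with difference $\Delta$. Then
\[
\sum_\xi\min\big(p(\xi),p(\xi+\Delta)\big)\ge\frac12,\qquad
\sum_{|\xi-1|>\eta}p(\xi)\le2(2N)^{-36}.
\]
\end{lemma}
\begin{proof}
Write $p(\xi)=Z^{-1}e^{-a\theta(\xi-1)}$, where $\theta(x)=x-\ln(1+x)$ is convex and nonnegative. For $|x|\le1/2$ we have $x^2/4\le\theta(x)\le x^2$.

At least six terms of the progression satisfy $|\xi-1|\le a^{-1/2}$. Hence $Z\ge6/e>2$ and $\max p<1/2$. Since $p$ is unimodal, the first sum in the lemma equals $1-\max p$. This proves the first claim.

By convexity and $\theta(0)=0$, we have $\theta(x)\ge\eta|x|/4$ for $|x|\ge\eta$. Summing a geometric series on each side of $1$ gives
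\[
\sum_{|\xi-1|>\eta}p(\xi)\le\frac2Z\cdot\frac{e^{-a\eta^2/4}}{1-e^{-a\eta\Delta/4}} .
\]
Here $a\eta^2/4=36\ln2N$ and $a\eta\Delta/4=\sqrt{\ln2N}\ge1$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:grid}
For fixed $D$, the $D$-dimensional grid of side $n\ge2$ has $r=O(n)$ if $D=1$, $r=O(\log n)$ if $D=2$, and $r=O(1)$ if $D\ge3$.
\end{lemma}
\begin{proof}
The Laplacian of the path with unit springs has eigenvalues $4\sin^2(\pi p/2n)\ge4p^2/n^2$ for $0\le p<n$. Its orthonormal eigenvectors are cosines with entries of modulus at most $\sqrt{2/n}$. The grid with spring constant $c$ thus has an orthonormal eigenbasis indexed by $p\in\{0,\dots,n-1\}^D$, with entries of modulus at most $(2/n)^{D/2}$ and eigenvalues at least $4c\|p\|^2/n^2$. The eigenvector with $p=0$ is constant. Expanding $y$ in this basis and applying the Cauchy--Schwarz inequality to $y_j-y_k$ gives
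\[
r\le\frac{2^D\,n^{2-D}}{c}\sum_{p\ne0}\frac1{\|p\|^2}.
\]
The sum is $O(1)$, $O(\log n)$ and $O(n^{D-2})$ in the three cases.
\end{proof}

\end{document}
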